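# Overcorrection Condenses: In High Dimension, Gradient-Ascent Unlearning Can Collapse a Leaky-ReLU CNN onto One Deleted Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient ascent (GA) unlearns data by raising their loss. A natural guard against overcorrection is to stop when the average forgetting loss reaches a threshold. We determine what this rule produces for a two-layer leaky-ReLU CNN trained by gradient descent on $n$ signal-noise examples. We assume dimension $d\ge n^{2+\Omega(1)}$, width below $n$, weak signals, small steps, a suitable Gaussian initialization, and deletion of a constant fraction of the data.

For training losses $\epsilon\to0$ with $\log(1/\epsilon)=n^{o(1)}$, there are two transitions. If $\epsilon\gg\sqrt{n/d}$, GA stopped at the retrained loss matches the retrained predictions on the forgetting set. Below this level, the loss *condenses* on a vanishing fraction of that set, and the other examples stay memorized. At $\epsilon\asymp(nd\log n)^{-1/2}$, the number of misclassified forgetting examples converges to one plus a Poisson variable. For much smaller $\epsilon$, every filter converges, up to sign and scale, to the noise patch of one deleted example. Unlearning creates this exposure: no estimator that sees only the original weights has non-vanishing correlation with any deleted noise patch.

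We also prove collapse for mini-batch GA on the first layer of deep multi-class networks. That result needs a smooth non-degenerate frozen head, nearly orthogonal inputs, and a starting model of very small loss and moderate norm. Finally, in the CNN, applying the threshold to each example separately approximately recovers the retrained model. Our results do not cover the plain ReLU.

## 1 Introduction

Machine unlearning seeks a cheap edit of a trained model that imitates retraining without some of the data. The simplest edit is gradient ascent on the loss of the forgetting set (Golatkar et al., 2020; Jang et al., 2023). Its appeal is that it resembles training run backwards.

Anonymous (2027) observed that GA first approaches the retrained model on the forgetting set and then moves away, and named this *overcorrection*. For a two-layer ReLU CNN, they describe a favorable stage in which all forgetting margins are near zero together. They propose to detect this stage from the average forgetting loss, and to cut the learning rate once that loss crosses a threshold.

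An average, however, does not say which examples carry it. Descent gives the most weight to the smallest margins, and so equalizes them. Ascent uses the same weights with the opposite sign, and so magnifies their differences. We therefore ask:

*When the forgetting loss reaches its target, which examples have been forgotten, and what do the weights contain?*

### 1.1 Main contributions

We answer this question in the model of Anonymous (2027), with the ReLU replaced by a leaky ReLU of any fixed positive slope. Let $n_f$ be the size of the forgetting set.

**Theorem 1.1 (Informal).** *Assume the high-dimensional, weak-signal, small-step scaling of Condition 3.1. Train the CNN to loss $\epsilon$. Then run GA until the forgetting loss reaches $\log2$, its limiting value under retraining.*

1. ***Forgetting.*** *If $\epsilon\gg\sqrt{n/d}$, the KL divergence to the retrained model on the forgetting set tends to zero.*
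2. ***Condensation.*** *If $(nd\log n)^{-1/2}\ll\epsilon\ll\sqrt{n/d}$, only a vanishing fraction of the forgetting set is misclassified, and the KL divergence stays at its initial value up to $o(1)$.*
3. ***Collapse.*** *If $\epsilon\ll(nd\log n)^{-1/2}$, exactly one of the $n_f$ examples is misclassified, and every filter is asymptotically parallel to its noise patch.*

*No deleted noise patch can be reconstructed from the original weights alone, or from the unlearned weights alone in the first two regimes.*

Several consequences deserve comment.

- **Overcorrection can precede forgetting.** In the last two regimes, a few examples are overcorrected without bound while almost all others remain confidently classified. This holds for every schedule of small steps, so reducing the learning rate does not help.
- **Unlearning can publish deleted data.** The attacks of Bertran et al. (2024), Hu et al. (2024) and Zhang et al. (2026) compare the models before and after unlearning. Here one filter of the unlearned model suffices, although its average forgetting and retain losses both match retraining.
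- **Collapse extends beyond the CNN.** Theorem 3.3 proves it for mini-batch GA on the first layer of deep multi-class networks, whatever the training algorithm was. It assumes a smooth non-degenerate frozen head, nearly orthogonal inputs, very small initial loss and moderate weight norm.
- **There is a simple remedy.** Under Condition 3.1, a per-example threshold works in all three regimes (Theorem 3.4).

## 2 Problem Setup

**Notation.** The forgetting and retain sets are $F$ and $R$, of sizes $n_f$ and $n_r$, with $F\cup R=[n]$. Limits are taken as $n\to\infty$. Limits of random quantities are in probability unless stated otherwise, and "whp" means with probability $1-o(1)$. We write $\ell(z)=\log(1+e^{-z})$ and $g(z)=-\ell'(z)=1/(1+e^z)$.

**Data model.** We use the data of Anonymous (2027), rescaled so that the noise has norm about one.

**Definition 2.1.** Fix orthogonal vectors $\mu_f,\mu_r\in\mathbb R^d$. Put $\mu_i=\mu_f$ for $i\in F$ and $\mu_i=\mu_r$ for $i\in R$. Example $i$ has a uniform label $y_i\in\{\pm1\}$, a signal patch $y_i\mu_i$, and a noise patch $\xi_i\sim N(0,I/d)$. All labels and noise patches are independent.

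The noise patch is the part of an example that distinguishes it from the others in its class.

**Neural network.** Fix $\alpha\in(0,1]$. Let $\sigma(x)=\max\{x,\alpha x\}$, with $\sigma'(0)=1$, and let $\kappa=1+\alpha^2$. The network $W$ has filters $w_{j,s}$ for $j\in\{\pm1\}$ and $s\in[m]$. The margin of example $i$ is

$$z_i=\frac{y_i}{m}\sum_{j,s}j\big[\sigma(\langle w_{j,s},y_i\mu_i\rangle)+\sigma(\langle w_{j,s},\xi_i\rangle)\big].$$

Write $g_i=g(z_i)$, and let $\mathcal L_I$ be the average of $\ell(z_i)$ over $i\in I$. The initial filters $w^0_{j,s}\sim N(0,\nu^2I/d)$ are independent of each other and of the data.

**GA-based unlearning.** A step of size $h$ on a set $I$ is

$$w_{j,s}\leftarrow w_{j,s}\pm\frac h\kappa\sum_{i\in I}g_i\,jy_i\big[\sigma'(\langle w_{j,s},y_i\mu_i\rangle)y_i\mu_i+\sigma'(\langle w_{j,s},\xi_i\rangle)\xi_i\big].\tag{2.1}$$

The plus sign gives descent on $\mathcal L_I$ and the minus sign gives ascent, both with learning rate $hm|I|/\kappa$. *Time* means the sum of the step sizes.

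The original model $W^b$ and the retrained model $W^r$ come from descent on $[n]$ and on $R$, respectively. Both start at $W^0$ and run for time $T$ with deterministic step sizes.

Fix $\tau\ge\log2$. The unlearned model $W^u$ is the first iterate of ascent on $F$, started at $W^b$, with $\mathcal L_F\ge\tau$. The ascent step sizes may depend on past margins and must have infinite sum. We write $\mathcal N=\{i\in F:z_i(W^u)<0\}$.

**KL divergence.** As in Anonymous (2027), $D_{\rm KL}(W\|W^r)$ is the average over $F$ of the KL divergence between the two models' predicted label distributions.

**Reconstruction.** An *attack* is any randomized map from one released model to a unit vector $\hat\xi$. It may use the signals, labels and hyperparameters, and unlimited computation. It is not given $W^0$ or any noise patch. A model is *safe* if every attack satisfies $\max_{i\in F}|\langle\hat\xi,\xi_i\rangle|\to0$.

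## 3 Main Results

**Condition 3.1.** For a fixed $c\in(0,1/2]$ and $\chi=n^{-c}$:

1. $n_f,n_r\ge cn$ and $d\ge n^2/\chi^2$.
2. $\chi^{-1}d^{-1/2}\le\|\mu_f\|,\|\mu_r\|\le\chi n^{-1/2}$.
3. $\sqrt m/\chi\le\nu\le\sqrt n$.
4. Every step size is at most $\chi$.
5. $T\to\infty$ and $\log T=n^{o(1)}$.

This is the scaling of Anonymous (2027) with polynomial slack, comparable set sizes, and a lower bound on $\nu$. Apart from giving $m\le n$, that lower bound is used only for safety.

Throughout, $L=\log(nT)$, and $\tilde O$ hides powers of $L$ and constants depending on $\alpha,c,\tau$. Thus $\tilde O(\chi)=o(1)$. Define

$$\delta=\sqrt{\frac{n_r}{2d}\Big(1+\frac{4\alpha^2}{\kappa^2}\Big)},\qquad \Delta=\delta T,\qquad \lambda=\frac{\tau n_f\sqrt{2\log\Delta}}{\Delta}\quad(\text{when }\Delta>1).$$

**Theorem 3.2.** *Under Condition 3.1, $W^b$ is safe, its training loss $\epsilon$ satisfies $\epsilon T\to1$, and*

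$$\mathcal L_F(W^r)\to\log2,\qquad\mathcal L_F(W^u)\to\tau,\qquad\mathcal L_R(W^u)/\mathcal L_R(W^r)\to1.$$

1. *If $\Delta\to0$ and $\tau=\log2$, then $D_{\rm KL}(W^u\|W^r)\to0$ and $W^u$ is safe.*
2. *If $\Delta\to\infty$ and $\lambda\to\infty$, then $|\mathcal N|/\lambda\to1$ and $W^u$ is safe.*
3. *If $\Delta\to\infty$ and $\lambda\to\lambda_0\in[0,\infty)$, then $|\mathcal N|$ converges in distribution to $1+\mathrm{Poisson}(\lambda_0)$. The margins of $W^u$ satisfy $n_f^{-1}\sum_{i\in\mathcal N}|z_i|\to\tau$, and whp, for all $j,s$,*
$$\Big\|w^u_{j,s}-\frac1\kappa\sum_{i\in\mathcal N}\sigma(jy_iz_i)\,\xi_i\Big\|=\tilde O(\sqrt n).\tag{3.1}$$
*In particular, with probability at least $e^{-\lambda_0}-o(1)$, there is one $i^*\in F$ such that $|\cos(w^u_{j,s},\xi_{i^*})|=1-\tilde O(1/n)$ for every filter.*

*In cases 2 and 3, $D_{\rm KL}(W\|W^r)\to\log2$ uniformly over all iterates $W$ from $W^b$ to $W^u$.*

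The transitions $\Delta\asymp1$ and $\lambda\asymp1$ occur at $\epsilon\asymp\sqrt{n/d}$ and $\epsilon\asymp(nd\log n)^{-1/2}$. The second is an exact threshold for reconstruction: when $\Delta\to\infty$, the unlearned model is safe if and only if $\lambda\to\infty$.

The next theorem uses neither Definition 2.1 nor Condition 3.1. Let the forgetting inputs be unit vectors $x_i$, let $W$ be the first-layer matrix, and let example $i$ have loss $\ell(z_i)$ with $z_i=\phi_i(Wx_i)$. Call the head *$H$-regular* if each $\phi_i$ is $C^2$, $|\phi_i(0)|\le H$, and everywhere

$$H^{-1}\le\|\nabla\phi_i\|\le H,\qquad\|\nabla^2\phi_i\|\le H.$$

Multi-class cross-entropy with logits $f_k$ has this form, with $\phi_i=f_{y_i}-\log\sum_{k\ne y_i}e^{f_k}$. A fixed head of any depth is regular if its weight matrices have full row rank and its $C^2$ activation has derivative in $[\alpha,1]$ and bounded second derivative. Indeed, the gradient of $\phi_i$ in the logits has norm in $[1,\sqrt2]$, and each layer changes the norm of a backpropagated vector by a factor bounded above and below.

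**Theorem 3.3.** *For every $H\ge1$ and $\tau>0$ there is $C$ such that the following holds as $n_f\to\infty$. Suppose the head is $H$-regular and $|\langle x_i,x_k\rangle|\le n_f^{-C}$ for $i\ne k$. Let $W^b$ be any matrix with $\mathcal L_F(W^b)\le n_f^{-11}$ and $\|W^b\|_{\rm F}=o(n_f)$. Iterate*

$$W\leftarrow W+\eta\nabla_W\sum_{i\in B}\ell(z_i),\qquad 1/n_f\le\eta\le1/C,$$

*where each fresh batch $B$ includes each example independently with probability $p\in(0,1/2]$.*

*With probability $1-O(1/n_f)$, at the first iterate with $\mathcal L_F\ge\tau$, one example $i^*$ has loss at least $\tau n_f-O(1)$ and every other example has loss $O(1/n_f)$. Moreover, the top right singular vector of $W$ is $\pm x_{i^*}+o(1)$.*

We return to the CNN. *Per-example GA* starts from $W^b$ with $I=F$. It permanently removes $i$ from $I$ as soon as $\ell(z_i)\ge\log2$, and ends when $I$ is empty.

**Theorem 3.4.** *Under Condition 3.1, per-example GA ends whp by time $(1+o(1))T$. Its output $W$ is safe, and whp*

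$$\max_{i\in[n]}|z_i(W)-z_i(W^r)|=\tilde O(\chi),\qquad\|W-W^r\|_{\rm F}\le\tilde O(\chi)\,\|W^b-W^r\|_{\rm F}.$$

## 4 Proof Roadmap

Theorems 3.2 and 3.4 rest on three lemmas. Their proofs, and the separate proof of Theorem 3.3, are in Appendices C–H.

### 4.1 Signal-noise decomposition

A run is *admissible* if it descends from $W^0$ on $[n]$ or $R$ for time at most $T$, and then possibly ascends on subsets of $F$, always from iterates with $\mathcal L_F<\tau$. Let $a_i$ be the signed sum of $\pm hg_i$ over the steps so far that used example $i$. Let $A_i$ be the unsigned sum, and put $A=\sum_iA_i$. The natural clock of an example is $u(a_i)$, where

$$u(z)=e^z+z-1,\qquad u'=1/g.$$

**Lemma 4.1.** *Under Condition 3.1, whp, every iterate of every admissible run satisfies $a_i\le2L$, $A=O(nL)$, and*

$$\langle w_{j,s},\xi_i\rangle=\sigma(jy_ia_i/\kappa)+\tilde O(\chi),\qquad z_i=a_i+\tilde O(\chi),\tag{4.1}$$

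$$\Big\|w_{j,s}-w^0_{j,s}-\sum_i\sigma(jy_ia_i/\kappa)\,\xi_i\Big\|=\tilde O(\chi\sqrt n).\tag{4.2}$$

*A step that uses $i$ changes $u(a_i)$ by $\pm h(1+\tilde O(\chi))$.*

Training therefore winds every clock up to about $T$, and ascent unwinds it. The error $\tilde O(\chi T)$ is too large to tell us which clock reaches zero first.

### 4.2 Forgetting times and the three regimes

The main step is a cancellation. To leading order, ascent reverses the interactions inside $F$. What remains is the interaction with $R$, which is present in training and absent in ascent.

**Lemma 4.2.** *Under Condition 3.1, there are independent standard normal variables $(Z_i)_{i\in F}$, independent of the labels, with the following property. Whp, GA stops at a finite time $t^*$, and at that time*

$$u(a_i)=T+\Delta Z_i-t^*+\tilde O(\chi)(1+\Delta)\qquad\text{for all }i\in F.$$

Example $i$ thus reaches margin zero near time $T+\Delta Z_i$, after which its loss grows linearly. If $\Delta\ll1$, the examples cross together. If $\Delta\gg1$, the earliest ones use up the loss budget $\tau n_f$. The gap between the first two is of order $\Delta/\sqrt{\log n}$. Once this gap exceeds the budget, one example takes everything, and its term in (4.2) dominates every filter.

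### 4.3 Limits of reconstruction

**Lemma 4.3.** *Under Condition 3.1, let $W$ be the output of an admissible run whose choices depend only on margins. Suppose that for each fixed $k$, whp, every $i\in F$ with $a_i<-\chi^{-1/2}$ has at least $k$ indices $l\in F$ with $y_l=y_i$ and $a_l\le a_i/2$. Then $W$ is safe.*

Rotational symmetry confines a useful attack to the span of the filters. Within that span, an example is masked either by the initialization or by other examples of comparable weight.

## 5 Conclusion

In the leaky-ReLU model under Condition 3.1, the training loss decides what loss-threshold GA does. It forgets the whole set, overcorrects a vanishing fraction, or writes one deleted example into every filter. The average forgetting and retain losses match retraining in all three cases when $\tau=\log 2$. Applying the threshold to each example avoids both failures.

# Appendix

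## A Limitations

The results are asymptotic, and we report no experiments. The CNN proofs need $\alpha>0$. Theorem 3.3 freezes the upper layers, its exponents are not optimized, and it makes no safety claim about the starting model. Safety concerns reconstruction from one model and does not rule out membership inference. Condensation is invisible in average losses, but forgetting accuracy would detect it.

## B Additional Related Works

**Dynamics of unlearning.** The closest work is Anonymous (2027). Its favorable stage relies on the loss derivatives staying balanced during ascent (Lemma 4.3 there). In the display after their (G.14), the ratio of derivatives is bounded as though $|\ell'|$ increased with the margin, whereas it decreases. Theorem 3.2 shows that the examples do separate for every positive slope once $\Delta\to\infty$. It does not decide the case $\alpha=0$.

Melamed et al. (2025) analyze one suitably scaled ascent step. Mavrothalassitis et al. (2025) derive failures from dependence between forgetting and retain data. Dolgova et al. (2026) show that GA can take almost as long as retraining, in a symmetric model where all forgetting examples share one margin.

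Unequal forgetting speeds were observed by Georgiev et al. (2024), and Wang et al. (2025) note that GA favors tokens that are already unlearned. Example-specific unlearning is also an existing idea (Barbulescu & Triantafillou, 2024). Our contribution in Theorem 3.4 is its guarantee.

**Privacy.** Golatkar et al. (2020) warned that excessive forgetting can make data conspicuous. Haim et al. (2022) reconstruct training data from a single trained network. Theorem 3.2 treats a setting where reconstruction is impossible before unlearning, and identifies when GA makes it possible.

**Feature learning theory.** Signal-noise decompositions come from Cao et al. (2022) and Kou et al. (2023a). The simple activation pattern of leaky-ReLU networks on nearly orthogonal data was identified by Frei et al. (2023) and Kou et al. (2023b). We prove the versions we need.

## C Preliminary Lemmas

**Lemma C.1.** *Under Condition 3.1, whp, for all indices and $\mu\in\{\mu_f,\mu_r\}$,*

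$$\langle\xi_i,\xi_k\rangle=\mathbb 1\{i=k\}+\tilde O(d^{-1/2}),\qquad\langle\xi_i,\mu\rangle=\tilde O(\|\mu\|d^{-1/2}),$$

$$\langle w^0_{j,s},\xi_i\rangle=\tilde O(\nu d^{-1/2}),\qquad\langle w^0_{j,s},\mu\rangle=\tilde O(\nu\|\mu\|d^{-1/2}),\qquad\|w^0_{j,s}\|\le2\nu.$$

*Each label has share $1/2+\tilde O(\chi)$ in $F$ and in $R$. After projection orthogonally to all patches, the initial filters form a matrix with smallest singular value at least $\nu/2$.*

*Proof.* Use Gaussian, chi-square and Hoeffding tails with a union bound, noting that $m\le n$ and $n^{-1/2}\le\chi$. For the last claim, an $N\times k$ standard Gaussian matrix has smallest singular value at least $\sqrt N-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ (Davidson & Szarek, 2001). Take $N=d-n-2$, $k=2m$ and $t=\sqrt d/4$. ∎

Appendices D–G work on this event. Note that $d^{-1/2}$ and $\|\mu\|^2$ are at most $\chi/n$, and that the Gram matrix of the noise patches has spectrum in $[1/2,2]$.

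**Lemma C.2** (Weissman, 1978). *Let $Z_{(1)}<Z_{(2)}<\cdots$ be the order statistics of $N$ independent standard normals. As $N\to\infty$, the variables $k\sqrt{2\log N}\,(Z_{(k+1)}-Z_{(k)})$, $k\ge1$, converge in finite-dimensional distributions to independent unit exponentials.*

Since $\sum_k1/k$ diverges, it follows that for fixed $M$, only $O_P(1)$ of the normals lie within $M/\sqrt{2\log N}$ of the minimum.

We also use some elementary facts. We have $u'>1$ and $|(\log u')'|\le1$. Moreover $|u(a)-a|\le1$ for $a\le0$, and $u(a)\le2e^a$ for $a\ge0$. Hence the decreasing function $\psi=\ell\circ u^{-1}$ satisfies

$$|\psi(v)-(-v)_+|\le1\ \text{ for all }v,\qquad\psi(v)\le2/v\ \text{ for }v>0.\tag{C.1}$$

## D Signal-noise Decomposition Analysis

*Proof of Lemma 4.1.* Fix $j,s,i$ and put $x=\langle w_{j,s},\xi_i\rangle$. Split each step into two parts. First $x$ receives the drift $\pm jy_ihg_i\sigma'(x)/\kappa$, which is absent if $i\notin I$. Then it receives a perturbation of size $\tilde O(\chi/n)\,h\sum_{k\in I}g_k$. The perturbations total $\tilde O(\chi)A/n$ in absolute value.

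The drift changes $\sigma^{-1}(x)$ by exactly $\pm jy_ihg_i/\kappa$, unless it carries $x$ across zero. In that case the discrepancy is at most $1/\alpha$ times the overshoot. Within training, and within ascent, the drift has one sign. So in each phase the last overshoot is at most $\chi$, and every earlier overshoot is undone by perturbations before the next crossing.

Since $\sigma^{-1}$ is $1/\alpha$-Lipschitz and initially $x=\tilde O(\chi)$, we obtain

$$x=\sigma(jy_ia_i/\kappa)+\tilde O(\chi)(1+A/n).$$

Directly from (2.1), $\langle w_{j,s},\mu_i\rangle=\tilde O(\chi)(1+A/n)$. The identity $\sigma(\sigma(b))-\sigma(\sigma(-b))=\kappa b$ then gives

$$z_i=a_i+\tilde O(\chi)(1+A/n).\tag{D.1}$$

We next show $A\le(4L+\tau+2)n$ by induction. One step adds at most $n$ to $A$, so the hypothesis and (D.1) give (4.1) up to the current iterate. Therefore $g_i=g(a_i)(1+\tilde O(\chi))$. As $u'=1/g$ and $h\le\chi$, the claimed change of $u(a_i)$ follows.

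Consequently $u(a_i)\le2T$, so $a_i\le2L$ and $A_i\le4L+(-a_i)_+$. The last term vanishes during training and for $i\in R$. After an ascent step, it is at most $2$ plus the loss of $i$ before that step. These losses sum to less than $\tau n$, which closes the induction.

Finally, (2.1) gives $w_{j,s}-w^0_{j,s}=\sum_i\gamma_i\xi_i+\mu'$, where $|\gamma_i|\le A_i$ and $\mu'$ is a combination of the signals with $\|\mu'\|\le A\chi n^{-1/2}=\tilde O(\chi\sqrt n)$. Taking the inner product with $\xi_i$ gives $\gamma_i=\langle w_{j,s},\xi_i\rangle+\tilde O(\chi)$. Now (4.1) and the bound on the Gram matrix give (4.2). ∎

## E Forgetting Times

*Proof of Lemma 4.2.*

**Step 1: a period of linear dynamics.** Start the period at the first training iterate with time $t_0\ge1$. End it at the first ascent iterate with $\min_{i\in F}a_i\le1$, at ascent time $t_1$. By Lemma 4.1, $t_1$ is finite and precedes the stop, since until then $\mathcal L_F\le\ell(1-o(1))<\log2$.

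At $t_0$ we have $u(a_i)=1+\tilde O(\chi)$, so $a_i(t_0)\in[0.4,0.5]$. Throughout the period $a_i\ge a_i(t_0)$. By (4.1), $\langle w_{j,s},\xi_i\rangle$ therefore has sign $jy_i$.

For the signal, put $q=j\kappa\langle w_{j,s},\mu_f\rangle/\|\mu_f\|^2$. By the lower bound on $\|\mu_f\|$, initially $q=\tilde O(\chi\nu)$, and a step changes $q$ by

$$\pm h\sum_{k\in F}g_k\,\sigma'(\langle w_{j,s},y_k\mu_f\rangle)+\tilde O(\chi)\,h\sum_{k\in I}g_k.$$

Thus $q(t_0)\ge0.4\alpha n_f-\tilde O(\chi n)$. While $q$ stays positive, these slopes are constant. Then $q-q(t_0)$ is a nonnegative combination of the numbers $a_k-a_k(t_0)\ge0$, plus $\tilde O(\chi n)$. By induction, $q>0$ throughout the period. The same argument applies to $\mu_r$.

During the period, both patches of example $i$ therefore have slope $1$ in filters with $j=y_i$, and slope $\alpha$ in the others. Put $\bar x_i=\mu_i+y_i\xi_i$. Each step is exactly

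$$z_i\leftarrow z_i\pm h\sum_{k\in I}K_{ik}g_k,\qquad K_{ik}=\pi_{y_i,y_k}\langle\bar x_i,\bar x_k\rangle,\tag{E.1}$$

where $\pi_{y,y}=1$ and $\pi_{y,-y}=2\alpha/\kappa$. Entrywise, $K$ differs from the identity by $\tilde O(\chi/n)$.

**Step 2: the retain interaction is Gaussian.** Define $\beta_F=K_{FF}^{-1}\mathbf 1$ and $\beta_R=K_{RR}^{-1}\mathbf 1$. The blocks are almost surely positive definite by the Schur product theorem. A Neumann series gives $\beta_i=1+\tilde O(\chi)$.

Write $(K\beta)_i=1+e_i$. For $i\in F$,

$$e_i=\langle\bar x_i,V_{y_i}\rangle,\qquad V_y=\sum_{k\in R}\pi_{y,y_k}\beta_k\bar x_k.$$

The vectors $V_y$ are almost surely nonzero and depend only on the retain data. Conditionally on those data and all labels, the variables

$$Z_i=\sqrt d\;y_i\langle\xi_i,V_{y_i}\rangle/\|V_{y_i}\|,\qquad i\in F,$$

are thus independent standard normals. Whp they are all $\tilde O(1)$.

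Lemma C.1 gives $\|V_y\|^2=(1+\tilde O(\chi))d\delta^2$ and $\langle\mu_f,V_y\rangle=\tilde O(n\|\mu_f\|d^{-1/2})=\tilde O(\chi\delta)$. Therefore

$$e_i=\delta\big(Z_i+\tilde O(\chi)\big),\qquad i\in F.\tag{E.2}$$

Exchanging $F$ and $R$ shows that whp $e_i=\tilde O(\delta)$ for all $i\in[n]$.

**Step 3: the other interactions cancel.** Put $v_i=\beta_iu(z_i)$. Let $D$ be the largest value of $\max_{i,k\in I}|v_i-v_k|$ at the start of any step in the period, where $I$ is the set used by that step. Write $\bar g=n^{-1}\sum_{k\in I}g_k$.

During the period, $\beta_i/g_i=v_i+\beta_i(2-z_i)=v_i+\tilde O(1)$. So for $i\in I$,

$$\frac{\beta_i}{g_i}\sum_{k\in I}K_{ik}g_k-\sum_{k\in I}K_{ik}\beta_k=\sum_{k\in I\setminus\{i\}}K_{ik}g_k\Big(\frac{\beta_i}{g_i}-\frac{\beta_k}{g_k}\Big)=\tilde O(\chi)(1+D)\bar g.$$

The increment $b$ in (E.1) satisfies $|b|\le2\chi(g_i+\bar g)$, and $u(z_i+b)-u(z_i)=(b/g_i)(1+O(|b|))$. A step therefore changes $v_i$ by

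$$\pm h\sum_{k\in I}K_{ik}\beta_k+\tilde O(\chi)(1+D)\,h(g_i+\bar g).$$

The main term is $h(1+e_i)$ in training and exactly $-h$ in ascent. The sum of $h(g_i+\bar g)$ over the period is $O(L)$, because every $A_k\le4L$ there. At $t_0$ we have $v_i=(1+e_i)t_0+\tilde O(\chi)$. Summing, we get, up to an error $\tilde O(\chi)(1+D)$,

$$v_i=\begin{cases}(1+e_i)t&\text{at training time }t\ge t_0,\quad i\in[n],\\(1+e_i)T-t&\text{at ascent time }t\le t_1,\quad i\in F.\end{cases}\tag{E.3}$$

It follows that $D\le\tilde O(\Delta)+\tilde O(\chi)(1+D)$, so $D=\tilde O(1+\Delta)$. The error in (E.3) is thus $\tilde O(\chi)(1+\Delta)$.

**Step 4: the final stretch.** At $t_1$, some $v_i$ with $i\in F$ is $O(1)$. By (E.3), all of them are $\tilde O(1+\Delta)$. Then (4.1) and $\beta_i=1+\tilde O(\chi)$ give $u(a_i)=v_i+\tilde O(\chi)(1+\Delta)$ at that time.

From then on, Lemma 4.1 shows that each $u(a_i)$ falls at rate $1+\tilde O(\chi)$. After a further time $\tilde O(1+\Delta)$, every forgetting margin would be below $-\tau$. Hence $t^*-t_1=\tilde O(1+\Delta)$, and this stretch adds an error $\tilde O(\chi)(1+\Delta)$. Combining this with (E.2) and (E.3) proves the lemma. ∎

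## F Limits of Reconstruction

*Proof of Lemma 4.3.* Let $\mathcal V$ be the span of the two signals and the released filters, and let $P$ be the orthogonal projection onto it.

Apply an orthogonal map that fixes both signals to all noise patches and initial filters. This preserves their joint law and all margins, and it rotates the output accordingly. So, conditionally on $W$ and the labels, the law of $\xi_i$ is invariant under the orthogonal group of $\mathcal V^\perp$. Since $\dim\mathcal V^\perp\ge d/2$, spherical concentration and a union bound give, for every attack,

$$\max_{i\in F}|\langle\hat\xi,\xi_i\rangle|\le\max_{i\in F}\|P\xi_i\|+\tilde O(d^{-1/2})\quad\text{whp}.$$

Let $\Pi$ project onto the orthogonal complement of the signals. Since $\|\xi_i-\Pi\xi_i\|=\tilde O(d^{-1/2})$, it remains to bound $|\langle v,\xi_i\rangle|/\|v\|$ uniformly over

$$v=\Pi\sum_{j,s}\theta_{j,s}w_{j,s},\qquad\|\theta\|=1.$$

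All updates lie in the span of the patches, so Lemma C.1 gives $\|v\|\ge\nu/2\ge\sqrt m/(2\chi)$. Also $\|w_{j,s}\|=\tilde O(n)$, so applying $\Pi$ changes $\langle w_{j,s},\xi_i\rangle$ by $\tilde O(\chi)$. By (4.1),

$$\langle v,\xi_i\rangle=\sum_{j,s}\theta_{j,s}\,\sigma(jy_ia_i/\kappa)+O(\sqrt m).$$

If $a_i\ge-\chi^{-1/2}$, then $|a_i|\le\chi^{-1/2}$ for large $n$, and the right side is $O(\sqrt\chi)\|v\|$.

For negative $a_i$, the sum equals $|a_i|$ times a number that depends only on $\theta$ and $y_i$. So if $a_i<-\chi^{-1/2}$, each of the $k$ indices $l$ in the hypothesis satisfies

$$|\langle v,\xi_l\rangle|\ge|\langle v,\xi_i\rangle|/2-O(\sqrt m).$$

Since $\sum_l\langle v,\xi_l\rangle^2\le2\|v\|^2$, we get $|\langle v,\xi_i\rangle|\le(3k^{-1/2}+O(\chi))\|v\|$. As $k$ is arbitrary, the lemma follows. ∎

## G Analysis of the Three Regimes

### G.1 Common claims of Theorem 3.2

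By Lemma 4.1, every example used in training ends with $u(a_i)=T(1+\tilde O(\chi))$, and hence has loss $(1+o(1))/T$. Ascent leaves $a_i$ unchanged for $i\in R$. Retraining leaves $a_i=0$ for $i\in F$, so $z_i(W^r)=\tilde O(\chi)$ there.

By (4.1), the last ascent step changes each margin by $\tilde O(\chi)$. Hence $\mathcal L_F(W^u)\to\tau$, and at the stop

$$\frac1{n_f}\sum_{i\in F}\psi(u(a_i))\to\tau.\tag{G.1}$$

This proves all the claims about losses. The model $W^b$ is safe by Lemma 4.3, since all its $a_i$ are nonnegative.

### G.2 First regime

Suppose $\Delta\to0$ and $\tau=\log2$. Put $\bar z=u^{-1}(T-t^*)$. Since $u^{-1}$ is 1-Lipschitz, Lemma 4.2 gives $|z_i-\bar z|\le\Delta|Z_i|+o(1)$, uniformly over $F$.

Thus $\ell(\bar z)\to\log2$, so $\bar z\to0$ and $n_f^{-1}\sum_{i\in F}|z_i|\to0$. The KL divergence between Bernoulli laws with logits $z,z'$ is at most $|z-z'|$, so $D_{\rm KL}\to0$. Whp all $|a_i|=\tilde O(1)$, and Lemma 4.3 gives safety.

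### G.3 Second regime

Suppose $\Delta\to\infty$ and $\lambda\to\infty$. Let $\Phi$ be the standard normal distribution function. Let $\omega>0$ solve $\Delta\Phi(-\omega)=\tau\omega$, and put $\rho=\Delta/\omega$. Then $\omega\sim\sqrt{2\log\Delta}$, $\rho\to\infty$ and $\tau n_f/\rho\sim\lambda$.

Set $X_i=\omega(Z_i+\omega)$ and $x^*=\omega^2+(t^*-T)/\rho$. Lemma 4.2 becomes

$$u(a_i)=\rho\big(X_i-x^*+o(1)\big)\quad\text{uniformly over }F.\tag{G.2}$$

For fixed $x$, Mills' ratio gives

$$\mathbb P(X_i\le x)\sim\frac{\tau e^x}\rho,\qquad\mathbb E(x-X_i)_+\sim\frac{\tau e^x}\rho,\qquad\mathbb E(x-X_i)_+^2=O(1/\rho).$$

Since $n_f/\rho\to\infty$, Chebyshev's inequality yields

$$\frac{\#\{i:X_i\le x\}}\lambda\to e^x,\qquad\frac\rho{n_f}\sum_{i\in F}(x-X_i)_+\to\tau e^x.\tag{G.3}$$

By (C.1), the difference $\psi(\rho(X_i-x))-\rho(x-X_i)_+$ is bounded and tends to zero in probability, and hence in mean. So $n_f^{-1}\sum_i\psi(\rho(X_i-x))\to\tau e^x$ for each $x$. Monotonicity, (G.1) and (G.2) now force $x^*\to0$.

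For fixed $x>0$, whp every example with $X_i\le-x$ is misclassified and no example with $X_i>x$ is. By (G.3), $|\mathcal N|/\lambda\to1$.

For safety, (G.3) shows that $X_{(1)}=\min_iX_i\to-\infty$. Also $\omega=O(\sqrt{\log n})$, because $\lambda\to\infty$. The labels are independent of the $Z_i$. So by Lemma C.2, for fixed $k$, the $k$ smallest $X_l$ of each label equal $X_{(1)}+O_P(1)$. By (G.2), these indices satisfy $a_l/\min_ia_i\to1$, and $\min_i a_i<0$ whp. Lemma 4.3 applies.

### G.4 Third regime

Suppose $\Delta\to\infty$ and $\lambda\to\lambda_0<\infty$. Now put

$$\omega=\sqrt{2\log n_f},\qquad\rho=\Delta/\omega,\qquad X_i=\omega Z_i,\qquad x^*=(t^*-T)/\rho.$$

Equation (G.2) holds again. Moreover $\tau n_f/\rho=\lambda\sqrt{\log n_f/\log\Delta}\to\lambda_0$. Indeed, $\log\Delta\sim\log n_f$ if $\lambda_0>0$, and eventually $\Delta\ge n_f$ if $\lambda_0=0$. In particular $\rho=\Omega(n)$.

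By (G.1), $\rho^{-1}\sum_i\psi(u(a_i))\to\lambda_0$. The term with the smallest $X_i$ already gives $x^*\le X_{(1)}+\lambda_0+o_P(1)$. By Lemma C.2, only $O_P(1)$ indices have $X_i\le x^*+1$. By (C.1), all other indices together contribute $O(n/\rho^2)=o(1)$. Therefore

$$G(x^*)\to\lambda_0,\qquad\text{where }G(x)=\sum_{i\in F}(x-X_i)_+.$$

The values of $G$ at the order statistics are

$$G(X_{(k+1)})=\sum_{l=1}^kl\,(X_{(l+1)}-X_{(l)}),\qquad k\ge1.$$

By Lemma C.2, they converge to the points of a unit-rate Poisson process. Almost surely none of those points equals $\lambda_0$. The function $G$ is strictly increasing above $X_{(1)}$, and its slope up to $x^*+1$ is $O_P(1)$. We obtain two conclusions:

- The distance $\min_{k\ge2}|X_{(k)}-x^*|$ is bounded away from zero in probability.
- The count $\#\{k\ge2:X_{(k)}<x^*\}$ converges in distribution to $\mathrm{Poisson}(\lambda_0)$.

By (G.2), whp the examples in this count are misclassified. The other examples of rank at least two have margins tending uniformly to $+\infty$, and their total loss is $o_P(n)$. The first example is misclassified as well: either $X_{(2)}<x^*$, or it carries all but $o_P(n)$ of the total loss.

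This proves the limit law of $|\mathcal N|$. Since $\ell(z)=|z|+O(1)$ for $z<0$, it also gives $n_f^{-1}\sum_{i\in\mathcal N}|z_i|\to\tau$.

For $i\notin\mathcal N$ we have $-1\le a_i\le2L$. In (4.2), these terms and the initialization therefore have total norm $\tilde O(\sqrt n)$, which together with (4.1) proves (3.1). If $\mathcal N=\{i^*\}$, the coefficient of $\xi_{i^*}$ in every filter has magnitude $\Omega(n)$. This gives the cosine bound.

Finally, in both the second and third regimes, all but $o_P(n)$ forgetting examples have $u(a_i)\ge\rho/2$ at the stop. Since $a_i$ decreases during ascent, their margins tend to infinity uniformly over all earlier ascent iterates too. The retrained probabilities are $1/2+o(1)$. So each of these examples contributes $\log2+o(1)$ to the KL sum, and each remaining example contributes $O(1)$. This completes the proof of Theorem 3.2. ∎

### G.5 Proof of Theorem 3.4

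An example is updated only while $z_i>0$. By induction and Lemma 4.1, $a_i\ge-\tilde O(\chi)$ throughout, so $\mathcal L_F\le\log2+o(1)$ and the run is admissible with $\tau=1$.

The clock of an active example starts at $T(1+\tilde O(\chi))$ and falls at rate $1+\tilde O(\chi)$. Every example is therefore removed by time $(1+o(1))T$. At removal $z_i\le0$, so $a_i=\tilde O(\chi)$, and $a_i$ never changes again. Under retraining, $a_i=0$.

For $i\in R$, both runs end with $u(a_i)=T(1+\tilde O(\chi))$. Since $u'\ge u/2$, their values of $a_i$ differ by $\tilde O(\chi)$.

Now (4.1) gives the bound on margins, and (4.2) gives $\|w_{j,s}-w^r_{j,s}\|=\tilde O(\chi\sqrt n)$. Also by (4.2), $\|w^b_{j,s}-w^r_{j,s}\|=\Omega(\sqrt n)$. Lemma 4.3 gives safety. ∎

## H Deep Multi-class Networks

*Proof of Theorem 3.3.* Write $n=n_f$. Implied constants depend only on $H$ and $\tau$.

**Step 1: total interaction.** Put $v_i=Wx_i$ and

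$$M_i(v)=v-\eta\,g(\phi_i(v))\nabla\phi_i(v).$$

For small $\eta$, Taylor's theorem shows that $M_i$ lowers $\phi_i$ by $\Theta(\eta g(\phi_i(v)))$. On the unit ball around $v$, its Lipschitz constant is $1+O(\eta g(\phi_i(v)))$.

A step applies $M_i$ to $v_i$ for each $i\in B$. It then perturbs every $v_i$ by at most $Hn^{-C}\eta\sum_{k\in B}g_k$. Let $A_i$ be the sum of $\eta g_i$ over the steps that used $i$, and put $A=\sum_iA_i$. Writing $z_i^b$ for the initial margins,

$$z_i^b-z_i=\Theta(A_i)+O(n^{-C}A).\tag{H.1}$$

The Gram matrix of the inputs has norm at most 2, so $\sum_i(z_i^b)^2=O(n+\|W^b\|_{\rm F}^2)=o(n^2)$. Before the stop, $\sum_i(-z_i)\le\tau n$. Summing (H.1), with $C\ge2$, gives $A=O(n^{3/2})$. This bound also covers the stopping step. Each $v_i$ thus receives total perturbation $O(n^{3/2-C})$.

**Step 2: independent quotas.** Initially every $z_i\ge10\log n-1$. Consider the first iterate with $\min_iz_i\le9\log n$. It exists almost surely. Otherwise the run would never stop, and each $g_i$ would stay bounded below by (H.1), making $A$ unbounded. At this iterate, every $z_i\ge9\log n-1$. Condition on the past, and count steps from here.

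Let $\hat z_i(l)=\phi_i(M_i^l(v_i))$ be the margin after $l$ unperturbed updates from the current $v_i$. Let $Q_i$ be the first $l$ with $\hat z_i(l)\le\log n$. Until then, each update lowers $e^{\hat z_i}$ by $\Theta(\eta)$. Hence $\min_iQ_i=\Theta(n^9/\eta)$.

Let $S_i$ be the step at which $i$ is drawn for the $Q_i$-th time, with batches drawn indefinitely. The $S_i$ are independent, and

$$\mathbb P(S_i=t)=p\,\mathbb P\big(\mathrm{Bin}(t-1,p)=Q_i-1\big)=O(p/\sqrt{Q_i}).$$

For the last bound, use Chebyshev's inequality if the binomial mean is below $Q_i/2$. Otherwise its variance is at least $Q_i/4$, so its largest atom is $O(Q_i^{-1/2})$.

Let $J=\lceil C_1n/(\eta p)\rceil$ for a large constant $C_1$. With probability $1-O(1/n)$, the following all hold:

- **(a)** $|S_i-S_k|>J$ for all $i\ne k$.
- **(b)** Each $i$ is drawn at least $C_1n/(2\eta)$ times in the $J$ steps after $S_i$.
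- **(c)** Up to step $\min_iS_i+J$, each example is drawn $O(n^9/\eta)$ times.

Indeed, (a) fails with probability $O(n^2Jp\sqrt{\eta/n^9})=O(n^{-3/2}\eta^{-1/2})=O(1/n)$. Chernoff bounds give (b). They also give $\min_iS_i=O(n^9/(\eta p))$, and then (c).

**Step 3: the true margins follow the unperturbed ones.** Consider example $i$ up to the earliest of $S_i$, $\min_kS_k+J$, and the stop. In this range $\hat z_i\ge\log n-o(1)$, and by (c), $e^{\hat z_i}$ has fallen by $O(n^9)$. So $\hat z_i$ has fallen by at most $9\log n$ for large $n$.

The sum of $\eta g$ along the unperturbed orbit is therefore $O(\log n)$. The product of the local Lipschitz constants is at most $n^{C_2}$, where $C_2$ depends only on $H$. Choose $C\ge C_2+2$. By induction, the true and unperturbed orbits stay within $O(n^{C_2+3/2-C})=o(1)$ of each other.

**Step 4: one example takes the whole budget.** Let $i^*$ minimize $S_i$. By Step 3, all margins are at least $\log n-1$ up to step $S_{i^*}$, so the run has not stopped. At that step, $z_{i^*}\le\log n+1$.

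From then on, let $\tilde z$ be $z_{i^*}$ minus the accumulated changes caused by the perturbations. By Step 1, $|\tilde z-z_{i^*}|=o(1)$ until the stop. Each draw of $i^*$ thus lowers $u(\tilde z)$ by $\Theta(\eta)$, starting from $O(n)$. For large $C_1$, (b) would drive $z_{i^*}$ below $-\tau n$ within $J$ steps. So the run stops by step $S_{i^*}+J$.

By (a) and Step 3, every other margin is then at least $\log n-1$. Each of those examples has loss $O(1/n)$, so $i^*$ has loss at least $\tau n-O(1)$.

At the stop, $W=W^b+\sum_i\gamma_ix_i^\top$ with $\|\gamma_i\|\le HA_i$. For $i\ne i^*$, (H.1) gives $A_i=O(z_i^b)$, so these terms together have Frobenius norm $o(n)$. Hence

$$\|W-\gamma_{i^*}x_{i^*}^\top\|_{\rm F}=o(n).$$

On the other hand, $\|Wx_{i^*}\|\ge(|z_{i^*}|-H)/H=\Omega(n)$, so $\|\gamma_{i^*}\|=\Omega(n)$. The top right singular vector of $W$ is therefore $\pm x_{i^*}+o(1)$. ∎
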